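\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\OPT{\mathrm{OPT}}
\def\AA{\mathcal A}
\def\DD{\mathcal D}
\def\UU{\mathcal U}
\def\RR{\mathcal R}
\def\XX{\mathcal X}
\def\dmu{\,\mathrm d\mu}
\def\bv{\bm v}
\def\be{\bm e}
\def\bu{\bm u}
\def\bI{\bm I}
\def\bpsi{\bm\psi}
\DeclareMathOperator{\tr}{tr}

\title{Oblique hybrid least squares and the optimal trade-off\\ between approximation error and noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the approximation of a function in an $n$-dimensional space from $L$ point evaluations with large, spatially varying noise of known variance. The hybrid least-squares method of Adcock, Hientzsch, Narayan and Xu uses order $n\log n$ distinct points and has two error bounds. One has a constant factor in front of the best approximation error $\OPT$. The other lowers the variance, but its factor grows with the number of points and the range of the noise. We determine the whole trade-off for every measure, space and noise level. An explicit convex program defines a profile $S(\lambda)$ such that no algorithm, even an adaptive and nonlinear one, can guarantee a mean squared error $\lambda\,\OPT+R$ with $R<S(\lambda)^2/L$. A linear nonadaptive algorithm attains this limit within a factor $1+\epsilon$ using $\mathcal O(n/\epsilon)$ points and $L+\mathcal O(n/\epsilon)$ evaluations. It satisfies both earlier bounds and can improve on both at once by an arbitrarily large factor. We also show that $\lambda$ can be selected from the data at a logarithmic price, which is unavoidable in general.
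\end{abstract}

\section{Introduction}\label{sec:1}
A stochastic simulator returns an unbiased but often very noisy value of a quantity of interest at a parameter chosen by the user. A linear surrogate built from such values has two sources of error: the target does not lie in the approximation space, and the data fluctuate. The two call for different designs. Protection against the first requires points spread over the domain. The second is reduced by evaluating where the noise is small and letting the model carry this information elsewhere.

Adcock, Hientzsch, Narayan and Xu \cite{AHNX} combined Christoffel sampling with optimal allocation of repeated evaluations, and obtained one error bound for each of these priorities. In this work we identify the best possible compromise between them and give an algorithm that attains it.

\subsection{Problem setup}
Let $\mu$ be a probability measure on $\Omega\subset\R^d$, and let $V_n\subset L^2_\mu(\Omega)$ be spanned by orthonormal functions $v_1,\dots,v_n$. Write $\bv=(v_1,\dots,v_n)^\top$ and $\Phi_n=|\bv|^2$. For a square-integrable $f:\Omega\to\R$, let $f^*$ be its orthogonal projection onto $V_n$ and let $\OPT=\|f-f^*\|^2$. An \emph{evaluation} at $x$ returns
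\[
y=f(x)+\varepsilon,\qquad \E[\varepsilon]=0,\qquad \E[\varepsilon^2]=\sigma^2(x)\in(0,\infty),
\]
where $\varepsilon$ is drawn afresh from a law depending only on $x$. As in the main theorem of \cite{AHNX}, the function $\sigma$ is given. We assume $\int\sigma\sqrt{\Phi_n}\dmu<\infty$; otherwise both bounds in that theorem are infinite.

An \emph{algorithm with budget $L$} makes at most $L$ evaluations and returns some $\widehat f\in V_n$. Each point, and the output, may be any measurable function of a random seed and the preceding observations.

The method of \cite{AHNX} draws $\XX=\{x_i\}_{i\in[m]}$ independently from $w^{-1}\mathrm d\mu$, where $w=n/\Phi_n$ \cite{CM}. It then assigns $Lq_i$ evaluations to $x_i$ for a probability vector $\bm q$, with rounding ignored. Let $\AA$ be the event that the eigenvalues of $m^{-1}\sum_iw(x_i)\bv(x_i)\bv(x_i)^\top$ lie in $[0.9^2,1.1^2]$, and put
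\[
J_n=\frac{\sup_\Omega\sigma^2/\Phi_n}{\inf_\Omega\sigma^2/\Phi_n}\in[1,\infty],\qquad
H(\bm q)=\tr\bigg[\Big(\sum_{i\in[m]}\frac{Lq_i}{\sigma^2(x_i)}\bv(x_i)\bv(x_i)^\top\Big)^{-1}\bigg].
\]

\begin{theorem}[Main theorem of \cite{AHNX}]\label{thm:old}
If $m\gtrsim n\log n$, then $\P(\AA)>1-n^{-2}$. With Neyman allocation, the weighted least-squares estimator satisfies
\begin{equation}\label{old1}
\E\big[\|\widehat f-f\|^2\mid\AA\big]\lesssim\OPT+\frac1L\Big[\frac nm\|\sigma\|^2+\Big(1-\frac1m\Big)\big\|\sigma\sqrt{\Phi_n}\big\|_{L^1_\mu}^2\Big].
\end{equation}
If $\delta\in(0,1/m]$ and $\bm q^*$ minimizes $H$ subject to $\min_iq_i\ge\delta$, then the estimator reweighted by inverse variances satisfies
\begin{equation}\label{old2}
\E\big[\|\widehat f-f\|^2\mid\AA\big]\lesssim\frac{J_n}{\delta}\OPT+\E[H(\bm q^*)].
\end{equation}
\end{theorem}

The factor on $\OPT$ jumps from a constant in \eqref{old1} to at least $mJ_n$ in \eqref{old2}. It is left open in \cite{AHNX} when the smaller variance is worth this price and how $\delta$ should be chosen. It is also not shown there whether either bound is the best available.

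Several lines of work bear on these questions. Randomized versions of the barrier method \cite{BSS} remove the logarithm from the number of points \cite{CP,DC}; see \cite{KU} for a recent survey. For noisy data, the guarantees in \cite{CP,DCMW} have a variance term of order $n\|\sigma\|^2/L$, which is no smaller than the one in \eqref{old1}. The theory of robust design \cite{Huber,Wiens} balances bias and variance over $L^2$ neighborhoods of a linear model. It optimizes continuous design measures for least-squares estimators, whereas we need few points and compete with all algorithms. For fixed measurements and deterministic noise, Berger, Gr\"ochenig and Matz \cite{BGM} use oblique projections to trade stability against quasi-optimality. For a single linear functional in a fixed Gaussian experiment, the bias--variance trade-off is described by Donoho \cite{Donoho}. We are not aware of an earlier characterization when the sample points are free.

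\subsection{Contributions}
\begin{itemize}
\item We introduce a convex program whose value $S(\lambda)$ gives the least variance compatible with a factor $\lambda\ge1$ on $\OPT$. Theorem~\ref{thm:main} provides an algorithm with any number $m\ge4n$ of points and
\[
\E\|\widehat f-f\|^2\le\Big(1+C_0\frac nm\Big)\Big(\lambda\,\OPT+\frac{S(\lambda)^2}{L-m}\Big).
\]
The expectation is unconditional and the allocations are integers. The same theorem gives the lower bound $S(\lambda)^2/L$, with constant one, for every instance and every budget.
\item We show that $4n$ points suffice to obtain the right-hand sides of \eqref{old1} and \eqref{old2} (Proposition~\ref{prop:compare}), and we determine the minimax error over $\{f:\OPT\le\eta\}$ up to absolute constants (Corollary~\ref{cor:minimax}).
\item When $\OPT$ is unknown, a sequential procedure competes with all values of $\lambda$ simultaneously, losing a factor $\log(2J_n)$ in the variance. This loss cannot be reduced in general (Theorem~\ref{thm:adapt}).
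\end{itemize}

\subsection{Organization}
Section~\ref{sec:2} defines the profile $S$. Section~\ref{sec:3} prepares the sampling and allocation steps, and Section~\ref{sec:4} states the algorithm and its error bounds. Section~\ref{sec:5} treats the choice of $\lambda$, and Section~\ref{sec:6} gives examples. The longer proofs are in the appendices.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2_\mu$ norm, $\preceq$ for the Loewner order, and $[m]=\{1,\dots,m\}$. Densities are taken with respect to $\mu$. The symbol $\lesssim$ hides absolute constants only.

\section{Oblique projections and the noise profile}\label{sec:2}
The coefficients of $f^*$ are $\int\bv f\dmu$. For $f\in V_n$ the same coefficients are produced by any system dual to $\bv$, and we may choose one that is small where the noise is large. For $\lambda\ge1$ define
\begin{gather}
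\DD_\lambda=\Big\{\bpsi\in L^2_\mu(\Omega;\R^n):\int\bpsi\bv^\top\dmu=\bI,\ \int\bpsi\bpsi^\top\dmu\preceq\lambda\bI\Big\},\nonumber\\
S(\lambda)=\min_{\bpsi\in\DD_\lambda}\int\sigma|\bpsi|\dmu.\label{profile}
\end{gather}
We call $S$ the \emph{noise profile}. Each $\bpsi\in\DD_\lambda$ defines an oblique projection $P_{\bpsi}f=\bv^\top\int\bpsi f\dmu$ onto $V_n$. Without the matrix inequality, \eqref{profile} is the Elfving-type formulation of $A$-optimal design \cite{Elfving,Sagnol}.

Let $\UU=\{\bu\in L^2_\mu(\Omega;\R^n):|\bu|\le\sigma\}$. Testing with $\min\{\sigma,N\}\bpsi/|\bpsi|$ and letting $N\to\infty$ shows that
\begin{equation}\label{dual}
\int\sigma|\bpsi|\dmu=\sup_{\bu\in\UU}\int\bu^\top\bpsi\dmu.
\end{equation}

\begin{lemma}\label{lem:profile}
The set $\DD_\lambda$ consists of the functions $\bv+\bm\phi$ such that the components of $\bm\phi$ are orthogonal to $V_n$ and $\int\bm\phi\bm\phi^\top\dmu\preceq(\lambda-1)\bI$. For $\bpsi\in\DD_\lambda$,
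\begin{equation}\label{bias}
\|f-P_{\bpsi}f\|^2\le\lambda\,\OPT.
\end{equation}
The minimum in \eqref{profile} is attained, $S$ is positive and nonincreasing, $S(1)=\|\sigma\sqrt{\Phi_n}\|_{L^1_\mu}$, and $S(1)^2\le J_nS(\lambda)^2$.
\end{lemma}
\begin{proof}
The description of $\DD_\lambda$ follows by substitution. In particular $\DD_1=\{\bv\}$, and
\[
\|P_{\bpsi}f-f^*\|^2=\Big|\int\bm\phi(f-f^*)\dmu\Big|^2\le(\lambda-1)\OPT,
\]
which gives \eqref{bias}. The set $\DD_\lambda$ is closed, bounded and convex, hence weakly compact. By \eqref{dual} the objective is weakly lower semicontinuous, so the minimum is attained. It is positive because $\sigma>0$, and nonincreasing because $\DD_\lambda$ grows with $\lambda$. Finally, if $a|\bv|\le\sigma\le b|\bv|$, then $S(1)\le bn$, while $\int\sigma|\bpsi|\dmu\ge a\int\bv^\top\bpsi\dmu=an$.
\end{proof}

\section{Sampling and allocation}\label{sec:3}
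Fix $\bpsi\in\DD_\lambda$ with $s=\int\sigma|\bpsi|\dmu<\infty$, and let $T=\int|\bpsi|^2\dmu\le n\lambda$. We estimate $P_{\bpsi}f=g+P_{\bpsi}(f-g)$ by Monte Carlo integration, with a control variate $g\in V_n$ learned from the data. Corrections of this type are familiar in noiseless approximation \cite{Krieg}.

The difficulty lies in the choice of $g$. Measuring its error in $L^2_\mu$ leads to a sampling error bound of order $(n\lambda/m)\|f-g\|^2$, which would call for order $n\lambda$ points. We avoid the factor $\lambda$ by fitting $g$ in a norm adapted to $\bpsi$.

\subsection{An auxiliary weight}
Define two probability densities and a weight by
\[
p_1=\frac{\sigma|\bpsi|}{s},\qquad p_2=\frac{|\bpsi|^2}{T},\qquad\omega=\frac{|\bpsi|^2}{p_1+p_2},
\]
with $\omega=0$ where $\bpsi=0$. Dropping either term of the denominator gives
\begin{equation}\label{omega}
\omega\le T\le n\lambda,\qquad\omega\sigma^2\le s^2p_1.
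\end{equation}
Thus the seminorm $\|g\|_\omega^2=\int g^2\omega\dmu$ controls both the model error and the noise. It is a norm on $V_n$, since $\|g\|_\omega=0$ implies $g=P_{\bpsi}g=0$. Let $\be=(e_1,\dots,e_n)^\top$ be a basis of $V_n$ that is orthonormal for this norm, and define two further densities by
\[
p_3=\frac{\omega|\be|^2}{n},\qquad\rho=\frac{p_1+p_2+p_3}{3}.
\]
Note that $\rho$ and $p_1$ are both positive exactly where $\bpsi\ne0$.

\subsection{Initial sample}
A first fit uses the randomized barrier construction of Dolbeault and Chkifa \cite[Algorithm 4.1]{DC}, which builds on \cite{BSS}. The following lemma is a form of their result; Appendix~\ref{app:barrier} contains a proof for completeness.

\begin{lemma}\label{lem:barrier}
Let $m_0>n$ and $\kappa=(1-\sqrt{n/m_0})^{-2}$. There are random points $x_1,\dots,x_{m_0}$ and weights $c_i>0$ such that, almost surely, $\sum_ic_ig(x_i)^2\ge\|g\|_\omega^2$ for all $g\in V_n$, and $\E\sum_ic_ih(x_i)\le\kappa\int h\,\omega\dmu$ for every measurable $h\ge0$.
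\end{lemma}

\subsection{Allocation within a batch}
Fix $k\ge1$ and $\gamma>0$. A \emph{batch} consists of $k$ independent points $x_i$ with density $\rho$ and the averages $\bar y_i$ of $L_i$ evaluations at $x_i$. As in \cite{AHNX}, we use a Neyman allocation:
\[
L_i=\Big\lceil\frac{\gamma k\,h_i}{h_1+\dots+h_k}\Big\rceil,\qquad h_i=\frac{p_1(x_i)}{\rho(x_i)}.
\]
A batch costs at most $(\gamma+1)k$ evaluations. For $\bm\zeta:\Omega\to\R^n$ and $g\in V_n$ it provides the estimate
\[
\bm M[\bm\zeta,g]=\frac1k\sum_{i\in[k]}\frac{\bm\zeta(x_i)}{\rho(x_i)}\big(\bar y_i-g(x_i)\big).
\]
The next lemma shows that a single allocation serves both for estimating $P_{\bpsi}f$ and for improving the control variate.

\begin{lemma}\label{lem:batch}
Let $(\bm\zeta,c)$ be $(\bpsi,1)$ or $(\omega\be,n)$, and fix $g\in V_n$. Then
\[
\bm M[\bm\zeta,g]=\int\bm\zeta(f-g)\dmu+\bm X+\bm N.
\]
Here $\bm X$ is centered and depends on the batch only through its points, while $\bm N$ is centered given the points and does not depend on $g$. Moreover,
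\[
\E|\bm X|^2\le\frac{3c}{k}\|f-g\|_\omega^2,\qquad\E|\bm N|^2\le c\beta,\qquad\text{where }\beta=\Big(1+\frac2k\Big)\frac{s^2}{\gamma k}.
\]
\end{lemma}
\begin{proof}
Take $\bm N=k^{-1}\sum_i\bm\zeta(x_i)(\bar y_i-f(x_i))/\rho(x_i)$. Then $\bm X$ is the centered average of $k$ independent copies of $\bm\zeta(f-g)/\rho$. Since $|\bpsi|^2=\omega(p_1+p_2)$ and $|\omega\be|^2=n\omega p_3$, we have $|\bm\zeta|^2\le3c\,\omega\rho$ in both cases. This gives the first bound.

By \eqref{omega}, $\sigma^2|\bm\zeta|^2\le cs^2p_1p'$, with $p'=p_1$ in the first case and $p'=p_3$ in the second. Writing $h_i'=p'(x_i)/\rho(x_i)$, we obtain
\[
\E\big[|\bm N|^2\mid x_1,\dots,x_k\big]\le\frac{cs^2}{k^2}\sum_i\frac{h_ih_i'}{L_i}\le\frac{cs^2}{\gamma k}\Big(\frac1k\sum_ih_i\Big)\Big(\frac1k\sum_ih_i'\Big).
\]
The variables $h_i$ and $h_i'$ lie in $[0,3]$ and have mean one, so each average has second moment at most $1+2/k$. The Cauchy--Schwarz inequality finishes the proof.
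\end{proof}

\section{The oblique hybrid algorithm and error bounds}\label{sec:4}
Algorithm~\ref{alg:1} uses two batches, each of which supplies the control variate for the other. This is the cross-fitting device of semiparametric statistics \cite{DML}, and it lets almost all evaluations enter the final average.

\begin{algorithm}[ht]
\caption{Oblique hybrid least squares}\label{alg:1}
\textbf{Input:} $\bpsi\in\DD_\lambda$; integers $m_0>n$, $k\ge1$ and $L>m=m_0+2k$.
\begin{algorithmic}[1]
\STATE Set $\gamma=(L-m)/m$ and form $\omega$, $\be$ and $\rho$.
\STATE Draw the points of Lemma~\ref{lem:barrier}, and let $\bar y_i$ be the average of $\lceil\gamma\rceil$ evaluations at $x_i$.
\STATE Let $f_0$ minimize $\sum_ic_i(\bar y_i-g(x_i))^2$ over $g\in V_n$.
\STATE Independently draw two batches, with estimates $\bm M_1$ and $\bm M_2$.
\STATE Set $f_j=f_0+\be^\top\bm M_j[\omega\be,f_0]$ for $j=1,2$.
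\STATE Return $\widehat f=\frac12\big(f_2+\bv^\top\bm M_1[\bpsi,f_2]\big)+\frac12\big(f_1+\bv^\top\bm M_2[\bpsi,f_1]\big)$.
\end{algorithmic}
\end{algorithm}

The algorithm uses at most $m$ points and at most $(\gamma+1)m=L$ evaluations. All points and allocations can be fixed before any value is observed, and the output is linear in the data.

\begin{theorem}[Optimal trade-off]\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for every $(\mu,V_n,\sigma)$ and every $\lambda\ge1$.
\begin{enumerate}
\item Let $L>m\ge4n$. Run Algorithm~\ref{alg:1} with a minimizer of \eqref{profile}, $k=\lfloor m/2\rfloor-n$ and $m_0=m-2k$. Then, for every $f$,
\begin{equation}\label{upper}
\E\|\widehat f-f\|^2\le\Big(1+C_0\frac nm\Big)\Big(\lambda\,\OPT+\frac{S(\lambda)^2}{L-m}\Big).
\end{equation}
\item Let the noise be Gaussian and let $L\ge1$. If an algorithm with budget $L$ satisfies $\E\|\widehat f-f\|^2\le\lambda\,\OPT+R$ for every $f$, then
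\begin{equation}\label{lower}
R\ge\frac{S(\lambda)^2}{L}.
\end{equation}
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. For an arbitrary input of Algorithm~\ref{alg:1}, the proof gives $\E\widehat f=P_{\bpsi}f$ and the explicit bound
\begin{equation}\label{explicit}
\begin{split}
\E\|\widehat f-f\|^2\le{}&\Big(1+\frac{3n}k+\frac{9(1+\kappa)n^2}{k^2}\Big)\lambda\,\OPT\\
&+\frac m{2k}\Big[\Big(1+\frac2k\Big)\Big(1+\frac{6n}k\Big)+\frac{18\kappa n}k\Big]\frac{s^2}{L-m}.
\end{split}
\end{equation}
In particular, $(1+\epsilon)n+\mathcal O(1)$ points suffice if a constant depending on $\epsilon$ is acceptable.

\paragraph{Optimality.}
Suppose that some algorithm guarantees $\lambda\,\OPT+R$ under Gaussian noise with $L$ evaluations, possibly at $L$ different points, and let $0<\epsilon\le1$. By Theorem~\ref{thm:main}, Algorithm~\ref{alg:1} guarantees $(1+\epsilon)(\lambda\,\OPT+R)$ with $\mathcal O(n/\epsilon)$ points and $L+\mathcal O(n/\epsilon)$ evaluations, for every noise law with the same variance. If outputs outside $V_n$ are allowed, then \eqref{lower} holds with $S(\lambda+1)$, because projecting the output onto $V_n$ adds at most $\OPT$ to its squared error.

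The best value of $\lambda$ depends on the size of $\OPT$. Define
\[
\RR_L(\eta)=\inf_{\lambda\ge1}\Big\{\lambda\eta+\frac{S(\lambda)^2}L\Big\}.
\]

\begin{corollary}\label{cor:minimax}
Let $V_n\ne L^2_\mu(\Omega)$, $\eta>0$ and $L\ge8n$, and let the noise be Gaussian. With the infimum taken over all algorithms with budget $L$,
\[
\tfrac1{12}\RR_L(\eta)\le\inf_{\widehat f}\ \sup_{f:\,\OPT\le\eta}\E\|\widehat f-f\|^2\lesssim\RR_L(\eta).
\]
\end{corollary}
The proof is in Appendix~\ref{app:minimax}.

\paragraph{Comparison with the earlier bounds.}
With $m=4n$ and $L\ge8n$, \eqref{upper} gives
\begin{equation}\label{simple}
\E\|\widehat f-f\|^2\le C_1\Big(\lambda\,\OPT+\frac{S(\lambda)^2}L\Big),\qquad C_1=2+\frac{C_0}2.
\end{equation}
Since $S(1)^2\le n\|\sigma\|^2$, the bracket in \eqref{old1} is at least $S(1)^2$. The case $\lambda=1$ therefore yields \eqref{old1} without conditioning, without logarithmic oversampling, and without the term in $\|\sigma\|^2$, which may be infinite. The next result, proved in Appendix~\ref{app:compare}, shows that $\lambda=2J_n/\delta$ yields \eqref{old2}, however many points are used there.

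\begin{proposition}\label{prop:compare}
In the setting of Theorem~\ref{thm:old}, suppose that $J_n<\infty$ and $\P(\AA)\ge3/4$. Then
\[
\frac{S(2J_n/\delta)^2}{L}\le\E[H(\bm q^*)\mid\AA]\le\frac43\E[H(\bm q^*)].
\]
\end{proposition}

\paragraph{Computation.}
For $\lambda=1$ we have $\bpsi=\bv$ and nothing has to be optimized. For finitely supported $\mu$, \eqref{profile} is a semidefinite program. It need not be solved exactly, since \eqref{explicit} holds for every feasible $\bpsi$. Given the sampled basis values, decoding consists of one $m_0\times n$ least-squares problem and $\mathcal O(mn)$ further operations.

The profile involves $\sigma$ on all of $\Omega$, whereas the algorithm of \cite{AHNX} reads it only on $\XX$. If only those values are available, one can apply Algorithm~\ref{alg:1} to $\mu_\XX=m^{-1}\sum_iw(x_i)\delta_{x_i}$, as our proofs do not use the total mass of $\mu$. On $\AA$ we have $0.9\|g\|\le\|g\|_{L^2_{\mu_\XX}}$ for $g\in V_n$. The triangle inequality and \eqref{simple} then bound the conditional error by a constant times $\lambda\,\OPT+\E[S_\XX(\lambda)^2\mid\AA]/L$, where $S_\XX$ is the profile of $\mu_\XX$. We make no optimality claim for this variant.

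\section{Adaptive choice of the factor}\label{sec:5}
In practice $\OPT$ is unknown. Following Lepskii's principle \cite{Lepskii}, we start from the estimator of least variance and test it against estimators of increasing variance and decreasing bias. To limit the cost of the tests, we combine sequential voting, as in computation with noisy comparisons \cite{FRPU}, with a counter modeled on the majority algorithm of Boyer and Moore \cite{BM}.

Fix an integer $K\ge1$ and a budget $L\ge24n(K+1)$. Set
\[
L_0=\Big\lfloor\frac L{3(K+1)}\Big\rfloor\ge8n,\qquad s_j^2=2^{j-K}S(1)^2,\qquad\tau_j=\frac{s_j^2}{L_0},\qquad r_j^2=64C_1\tau_j.
\]
Let $j_0$ be the least $j\ge0$ such that $S(\lambda)\le s_j$ for some $\lambda$. For $j_0\le j\le K$, put $\lambda_j=2\inf\{\lambda\ge1:S(\lambda)\le s_j\}$, so that $S(\lambda_j)\le s_j$. A \emph{draw at level $j$} is the output of an independent run of Algorithm~\ref{alg:1}, as in Theorem~\ref{thm:main}, with $\lambda=\lambda_j$, $m=4n$ and budget $L_0$.

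\begin{algorithm}[ht]
\caption{Sequential choice of the factor}\label{alg:2}
\begin{algorithmic}[1]
\STATE Set the candidate $g=0$ and the counter $t=0$.
\FOR{$j=j_0,\dots,K$}
\STATE Increase $t$ by one.
\REPEAT
\STATE Make a draw $Z$ at level $j$. If $\|Z-g\|\le2r_j$, record a positive vote. Otherwise record a negative vote and decrease $t$ by one.
\UNTIL{$t=0$, or the positive votes at level $j$ outnumber the negative votes at level $j$}
\STATE If $t=0$, replace $g$ by a new draw at level $j$.
\ENDFOR
\STATE Return $\widehat f=g$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adapt}\leavevmode
\begin{enumerate}
\item Algorithm~\ref{alg:2} uses at most $12n(K+1)$ points and $L$ evaluations, and for every $f$,
\begin{equation}\label{adapt}
\E\|\widehat f-f\|^2\lesssim\inf_{\lambda\ge1}\Big\{\lambda\,\OPT+\frac{K\,S(\lambda)^2}L\Big\}+\frac{K2^{-K}S(1)^2}L.
\end{equation}
If $J_n<\infty$ and $K=\lceil\log_2(2J_n)\rceil$, the last term can be omitted. In that case $\E\|\widehat f-f\|^2\lesssim\log(2J_n)\,\RR_L(\OPT)$.
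\item For every $J\ge2$ there is an instance with $n=1$, $J_n=J$ and Gaussian noise with the following property. If an algorithm with any budget $L$ satisfies $\E\|\widehat f-f\|^2\le A\,\RR_L(\OPT)$ for every $f$, then $A\ge\frac19\log J$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:adapt}. The first part needs only second moments of the noise. Combined with Proposition~\ref{prop:compare}, it shows that one estimator satisfies \eqref{old1}, and \eqref{old2} for all $\delta$ at once, up to a factor $\log(2J_n)$ in the variance.

\section{Examples}\label{sec:6}
Let $\mu$ be uniform on $(0,1]$ and let $V_n$ consist of the functions that are constant on each of $n$ equal cells, so that $\Phi_n\equiv n$. Let $\sigma(x)=\varsigma(z)$, where $z\in(0,1]$ is the relative position of $x$ in its cell. The function $\bpsi=\lambda\mathbf 1_{\{z\le1/\lambda\}}\bv$ belongs to $\DD_\lambda$, and hence
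\[
S(\lambda)\le\sqrt n\,\lambda\int_0^{1/\lambda}\varsigma(z)\,\mathrm dz,
\]
with equality at $\lambda=1$. We assume $L\ge8n$.

\subsection{Two noise levels}
Let $\varsigma=J^{-1/2}$ on $(0,\frac12]$ and $\varsigma=1$ on $(\frac12,1]$, with $J\ge1$. Then $J_n=J$, $S(1)^2\ge n/4$ and $S(2)^2\le n/J$. Take $f$ with $\OPT=n/(JL)$. The right-hand sides of \eqref{old1} and \eqref{old2} are at least $n/(4L)$ and $mn/L$, respectively. In contrast, \eqref{simple} with $\lambda=2$ gives $3C_1n/(JL)$. It improves on both bounds by a factor of order at least $J$.

\subsection{Vanishing noise}
Let $\varsigma(z)=z^a$ with $a>0$. Then $J_n=\infty$, so \eqref{old2} is void, and the right-hand side of \eqref{old1} is at least $n/((1+a)^2L)$. Here $S(\lambda)^2\le n\lambda^{-2a}$. If $\OPT\le\eta$ with $0<\eta\le n/L$, the choice $\lambda=(n/(L\eta))^{1/(2a+1)}$ gives
\[
\E\|\widehat f-f\|^2\lesssim\eta^{\frac{2a}{2a+1}}\Big(\frac nL\Big)^{\frac1{2a+1}}.
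\]
This is of smaller order than $n/L$ throughout the high-noise regime $\eta\ll n/L$.

\section{Conclusion}
The noise profile $S$ describes how much variance can be saved by accepting a larger factor on the approximation error. No algorithm improves on it, and a linear method with $\mathcal O(n)$ points attains it up to any fixed factor larger than one. The factor $\lambda$ can be chosen from the data at a logarithmic cost. We have not optimized the absolute constants or tested the algorithms numerically. The analogous trade-off for unknown $\sigma$, where regions of low noise must first be found, remains open.

\appendix
\section{Upper bounds}

\subsection{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}
Let $\tau=\sqrt{n/m_0}<1$. Starting from $\bm B=n\bI$, we maintain a positive definite matrix $\bm B$ with $\tr\bm B^{-1}=1$. In particular $\bm B\succeq\bI$, so we may define
\[
\bm Y=\bm B^{-1},\qquad\bm Z=(\bm B-\tau\bI)^{-1},\qquad\Delta=\tr\bm Z-1,\qquad\bm W=\Delta^{-1}\bm Z^2-\bm Z.
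\]
The identity $\bm Z=\bm Y+\tau\bm Y\bm Z$ gives $\Delta=\tau\tr(\bm Y\bm Z)>0$ and
\[
\tr\bm W=\frac1\tau+\frac{\tr(\bm Y\bm Z^2)}{\tr(\bm Y\bm Z)}-1-\tau\tr(\bm Y\bm Z)\ge\frac{1-\tau}\tau,
\]
because $(\tr(\bm Y\bm Z))^2\le\tr\bm Y\cdot\tr(\bm Y\bm Z^2)$.

Let $F=\be^\top\bm W\be$. Draw $x$ with density $F_+\omega/\Gamma$, where $\Gamma=\int F_+\omega\dmu\ge\tr\bm W$. Set $\tilde c=1/F(x)$ and replace $\bm B$ by $\bm B-\tau\bI+\tilde c\,\be(x)\be(x)^\top$. The new matrix is positive definite. By the Sherman--Morrison formula, the trace of its inverse is
\[
\tr\bm Z-\frac{\be(x)^\top\bm Z^2\be(x)}{F(x)+\be(x)^\top\bm Z\be(x)}=\tr\bm Z-\Delta=1.
\]
Conditionally on the past, $\E[\tilde c\,h(x)]\le\Gamma^{-1}\int h\omega\dmu\le\frac\tau{1-\tau}\int h\omega\dmu$. After $m_0$ steps, positivity of $\bm B$ gives
\[
\sum_i\tilde c_i\be(x_i)\be(x_i)^\top\succeq(m_0\tau-n)\bI=m_0\tau(1-\tau)\bI.
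\]
The weights $c_i=\tilde c_i/(m_0\tau(1-\tau))$ have both required properties.\qed

\subsection{Proof of Theorem~\ref{thm:main}, part 1}\label{app:upper}
We first prove \eqref{explicit}. Let $\Pi$ be the projection onto $V_n$ that is orthogonal for $\|\cdot\|_\omega$. By \eqref{omega},
\begin{equation}\label{D}
D:=\|f-\Pi f\|_\omega^2\le\|f-f^*\|_\omega^2\le n\lambda\,\OPT,\qquad\|\sigma\|_\omega^2\le s^2.
\end{equation}

\emph{The initial fit.} The function $f_0-\Pi f$ is the weighted least-squares fit to the data $\bar y_i-\Pi f(x_i)$. By Lemma~\ref{lem:barrier},
\[
\|f_0-\Pi f\|_\omega^2\le\sum_ic_i\big(f_0(x_i)-\Pi f(x_i)\big)^2\le\sum_ic_i\big(\bar y_i-\Pi f(x_i)\big)^2.
\]
Average over the noise and apply the same lemma with $h=(f-\Pi f)^2+\sigma^2/\gamma$. With the Pythagorean theorem, this gives
\begin{equation}\label{E0}
E_0:=\E\|f-f_0\|_\omega^2\le(1+\kappa)D+\frac{\kappa s^2}\gamma.
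\end{equation}

\emph{The control variates.} Condition on $f_0$ and apply Lemma~\ref{lem:batch} with $\bm\zeta=\omega\be$. Since $f_0+\be^\top\int\omega\be(f-f_0)\dmu=\Pi f$, we have $f_j=\Pi f+\be^\top(\bm X+\bm N)$, where $\bm X$ and $\bm N$ are uncorrelated. Hence, for $j=1,2$,
\begin{equation}\label{E1}
E_1:=\E\|f-f_j\|_\omega^2\le D+\frac{3n}kE_0+n\beta.
\end{equation}

\emph{The output.} Let $j'=3-j$. Batch $j$ is independent of $f_{j'}$, so Lemma~\ref{lem:batch} applies conditionally to $\bm M_j[\bpsi,f_{j'}]$. Denote its two error terms by $\bm X_j$ and $\bm N_j$. Since $P_{\bpsi}f_{j'}=f_{j'}$,
\[
\widehat f=P_{\bpsi}f+\tfrac12\bv^\top(\bm X_1+\bm X_2+\bm N_1+\bm N_2).
\]
All four vectors are centered, so $\E\widehat f=P_{\bpsi}f$.

Conditioning on everything except the noise in batch $j$ fixes $\bm X_j$ and $\bm N_{j'}$ and leaves $\bm N_j$ centered. Thus $\E[\bm X_j^\top\bm N_j]=\E[\bm N_1^\top\bm N_2]=0$. Conditioning on the initial sample and on all of batch $j'$ fixes $\bm N_{j'}$ and leaves $\bm X_j$ centered. Thus $\E[\bm X_j^\top\bm N_{j'}]=0$. It follows that
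\begin{equation}\label{var}
\E\|\widehat f-P_{\bpsi}f\|^2=\tfrac14\E|\bm X_1+\bm X_2|^2+\tfrac14\big(\E|\bm N_1|^2+\E|\bm N_2|^2\big)\le\frac3kE_1+\frac\beta2.
\end{equation}
By \eqref{E0} and \eqref{E1}, the right-hand side is at most
\[
\Big(\frac3k+\frac{9(1+\kappa)n}{k^2}\Big)D+\frac{s^2}{2k\gamma}\Big[\Big(1+\frac2k\Big)\Big(1+\frac{6n}k\Big)+\frac{18\kappa n}k\Big].
\]
Adding the squared bias \eqref{bias}, and using \eqref{D} and $\gamma=(L-m)/m$, proves \eqref{explicit}.

For the parameters of the theorem, $k\ge n$ and $m_0\in\{2n,2n+1\}$. Hence $\kappa<12$, $m\le5k$ and $m/(2k)\le1+3n/(2k)$. Both prefactors in \eqref{explicit} are therefore at most $1+C_0n/m$ for an absolute constant $C_0$.\qed

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
We average the reweighted decoder over the sample to obtain an element of $\DD_{2J_n/\delta}$. On $\AA$, put
\[
c_i=\frac{Lq_i^*}{\sigma^2(x_i)},\qquad\bm U=\sum_ic_i\bv(x_i)\bv(x_i)^\top,\qquad\bm a_i=c_i\bm U^{-1}\bv(x_i).
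\]
Then $\sum_i\bm a_i\bv(x_i)^\top=\bI$ and $\sum_i|\bm a_i|^2/c_i=\tr\bm U^{-1}=H(\bm q^*)$. Since $\sum_ic_i\sigma^2(x_i)=L$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\sum_i\sigma(x_i)|\bm a_i|\le\sqrt{LH(\bm q^*)}.
\end{equation}
The ratios $c_i/w(x_i)$ lie in $[c,cJ_n/\delta]$ for some $c>0$, and so $\bm U\succeq0.81\,cm\bI$ on $\AA$. For $g\in L^2_\mu$ it follows that
\[
\Big|\sum_i\bm a_ig(x_i)\Big|^2\le\frac1{0.81\,cm}\sum_ic_ig(x_i)^2\le\frac{J_n}{0.81\,\delta}\cdot\frac1m\sum_iw(x_i)g(x_i)^2.
\]
The last average has expectation at most $\|g\|^2$, and $0.81\,\P(\AA)>1/2$. Therefore the linear map $g\mapsto\E[\sum_i\bm a_ig(x_i)\mid\AA]$ from $L^2_\mu$ to $\R^n$ has squared norm at most $2J_n/\delta$. It sends each element of $V_n$ to its coefficient vector. By the Riesz theorem it equals $g\mapsto\int\bpsi g\dmu$ for some $\bpsi\in\DD_{2J_n/\delta}$.

For $\bu\in\UU$, \eqref{cs} and Jensen's inequality give
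\[
\int\bu^\top\bpsi\dmu=\E\Big[\sum_i\bm a_i^\top\bu(x_i)\Bigm|\AA\Big]\le\sqrt{L\,\E[H(\bm q^*)\mid\AA]}.
\]
The first inequality of the proposition follows from \eqref{dual}, and the second from $\P(\AA)\ge3/4$.\qed

\section{Lower bounds}

\subsection{A Bayesian estimate}
A nearly optimal dual variable of \eqref{profile} spans a family of functions about which no evaluation is very informative. We apply the argument behind the multivariate van Trees inequality \cite{GL} to this family.

\begin{lemma}\label{lem:bayes}
Let the noise be Gaussian, $t=\sqrt{\lambda-1}$ and $0<s<S(\lambda)$. There is $b>0$ with the following property. For every $\eta>0$ and $I_0\in\{1,\pi^2\}$, there is a prior on $f$ under which every algorithm with budget $L$ satisfies
\begin{equation}\label{bayes}
\E\|\widehat f-f^*\|^2\ge\frac{(s+tb)^2}{L+I_0b^2/\eta}.
\end{equation}
For $I_0=1$ the prior has $\E[\OPT]\le\eta$, and for $I_0=\pi^2$ it has $\OPT\le\eta$ almost surely.
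\end{lemma}
\begin{proof}
\emph{The dual variable.} By Sion's theorem \cite{Sion}, the minimum and the supremum of a separately continuous bilinear form over two convex sets can be exchanged when the minimization is over a compact set. We apply it to \eqref{profile} and \eqref{dual}, with the weak topology on $\DD_\lambda$. This gives $\bu\in\UU$ with
\[
s':=\min_{\bpsi\in\DD_\lambda}\int\bu^\top\bpsi\dmu>s.
\]
Choose a representative with $|\bu(x)|\le\sigma(x)$ at every $x$. For $\epsilon>0$, define
\[
\bm A=\int\bv\bu^\top\dmu,\quad\bu_\perp=\bu-\bm A^\top\bv,\quad\bm C=\int\bu_\perp\bu_\perp^\top\dmu,\quad\bm B=\bm C^{1/2}+\epsilon\bI,\quad b=\tr\bm B.
\]
The components of $\bu_\perp$ are orthogonal to $V_n$, and $\bm C\preceq\bm B^2$. By Lemma~\ref{lem:profile}, $\bv-t\bm B^{-1}\bu_\perp\in\DD_\lambda$. Using $c^2/(c+\epsilon)\ge(c+\epsilon)-2\epsilon$ for the eigenvalues $c$ of $\bm C^{1/2}$, we get
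\[
s'\le\tr\bm A-t\tr(\bm B^{-1}\bm C)\le\tr\bm A-tb+2tn\epsilon.
\]
Fix $\epsilon$ so small that $\tr\bm A\ge s+tb$.

\emph{The prior.} Let $(b_j,\bm o_j)$ be the eigenvalues and orthonormal eigenvectors of $\bm B$, and set
\[
f=\bm\theta^\top\bu,\qquad\bm\theta=\sum_{j\in[n]}\sqrt{\frac{\eta}{b\,b_j}}\;\xi_j\bm o_j,
\]
where the $\xi_j$ are independent. For $I_0=1$ they are standard normal. For $I_0=\pi^2$ they have density $\cos^2(\pi z/2)$ on $[-1,1]$. In both cases their Fisher information is $I_0$. Hence the Lebesgue density $\varpi$ of $\bm\theta$, which is continuously differentiable, satisfies $\E|\nabla\log\varpi(\bm\theta)|^2=I_0b^2/\eta$. The coefficient vector of $f^*$ is $\bm A\bm\theta$, and
\[
\OPT=\bm\theta^\top\bm C\bm\theta\le\bm\theta^\top\bm B^2\bm\theta=\frac\eta b\sum_jb_j\xi_j^2.
\]
This proves the claims about $\OPT$.

\emph{The information bound.} We may assume that the algorithm makes exactly $L$ evaluations and that the left-hand side of \eqref{bayes} is finite. Given the seed, the observations $\bm y\in\R^L$ have density
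\[
\ell_{\bm\theta}(\bm y)=\prod_{i\in[L]}\frac1{\sqrt{2\pi}\,\sigma(x_i)}e^{-z_i^2/2},\qquad z_i=\frac{y_i-\bm\theta^\top\bu(x_i)}{\sigma(x_i)},
\]
where $x_i$ is a function of the seed and $y_1,\dots,y_{i-1}$. Consider the score
\[
\bm\Xi=\nabla_{\bm\theta}\log(\varpi\ell_{\bm\theta})=\nabla\log\varpi(\bm\theta)+\sum_{i\in[L]}z_i\frac{\bu(x_i)}{\sigma(x_i)}.
\]
Each $z_i$ is standard normal and independent of $\bm\theta$, the seed and the earlier observations. The summands are therefore orthogonal, and $|\bu|\le\sigma$ gives $\E|\bm\Xi|^2\le L+I_0b^2/\eta$.

Let $\widehat{\bm\alpha}$ be the coefficient vector of $\widehat f$. For a fixed seed and fixed $\bm y$, the function $\varpi\ell_{\bm\theta}$ has compact support or Gaussian decay in $\bm\theta$. Integration by parts gives
\[
\int(\widehat{\bm\alpha}-\bm A\bm\theta)^\top\nabla_{\bm\theta}(\varpi\ell_{\bm\theta})\,\mathrm d\bm\theta=\tr\bm A\int\varpi\ell_{\bm\theta}\,\mathrm d\bm\theta.
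\]
Integrating over $\bm y$ and the seed yields $\E[(\widehat{\bm\alpha}-\bm A\bm\theta)^\top\bm\Xi]=\tr\bm A\ge s+tb$. Fubini's theorem applies because both factors are square integrable. The Cauchy--Schwarz inequality now gives \eqref{bayes}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, part 2}\label{app:lower}
Since $\widehat f\in V_n$, the hypothesis says that $\E\|\widehat f-f^*\|^2\le t^2\OPT+R$ for every $f$, where $t^2=\lambda-1$. Averaging over the prior of Lemma~\ref{lem:bayes} with $I_0=1$ gives, for every $\eta>0$,
\[
R\ge\frac{(s+tb)^2}{L+b^2/\eta}-t^2\eta.
\]
If $t>0$, take $\eta=bs/(tL)$. The right-hand side then equals $s(s+tb)/L-tbs/L=s^2/L$. If $t=0$, the same value is obtained as $\eta\to\infty$. Letting $s\uparrow S(\lambda)$ proves \eqref{lower}.\qed

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}
The upper bound follows from \eqref{simple}. For the lower bound, let $E<\infty$ be the worst-case error of an algorithm over $\{f:\OPT\le\eta\}$. Some $f$ has $\OPT=\eta$, so $E\ge\eta$. Apply Lemma~\ref{lem:bayes} with $\lambda=1+10E/\eta$ and $I_0=\pi^2$:
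\[
E\ge\frac{s^2+t^2b^2}{L+\pi^2b^2/\eta}\ge\min\Big\{\frac{s^2}L,\frac{t^2\eta}{\pi^2}\Big\}.
\]
The second entry equals $10E/\pi^2>E$. Hence $s^2/L\le E$ for all $s<S(\lambda)$, and $\RR_L(\eta)\le\eta+10E+E\le12E$.\qed

\section{Adaptive choice of the factor}\label{app:adapt}

\subsection{Proof of Theorem~\ref{thm:adapt}, part 1}
\emph{Cost.} A level with $a$ negative votes uses at most $2a+1$ draws, including a possible replacement. The counter is never negative and is increased at most $K+1$ times, so there are at most $K+1$ negative votes in total. Hence there are at most $3(K+1)$ draws, which gives the stated numbers of points and evaluations.

\emph{One level.} By \eqref{simple}, a draw $Z$ at level $j$ satisfies
\[
\E\|Z-f\|^2\le Q_j:=C_1(\lambda_j\OPT+\tau_j).
\]
Let $D_j$ be the value of $\|g-f\|$ at the end of level $j$. We claim that
\begin{equation}\label{onelevel}
\E D_j^2\le16r_j^2+9Q_j.
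\end{equation}
Condition on the history before level $j$, and let $D$ be the error of the incoming candidate. If $D>4r_j$, a positive vote requires $\|Z-f\|>D/2$, and so has probability $\vartheta\le4Q_j/D^2$. A simple random walk with upward probability $\vartheta$ ever reaches $+1$ with probability $\min\{1,\vartheta/(1-\vartheta)\}\le2\vartheta$. Thus keeping the candidate contributes at most $\max\{16r_j^2,8Q_j\}$ to $\E D_j^2$. A replacement is a new draw and contributes at most $Q_j$. This proves \eqref{onelevel}.

\emph{Later replacements.} Suppose that $j^*\in\{j_0,\dots,K\}$ satisfies
\begin{equation}\label{good}
\lambda_j\OPT\le\tau_j\qquad\text{for all }j^*\le j\le K.
\end{equation}
Then $Q_j\le r_j^2/32$ at these levels. Condition on the history up to the end of a level $i\ge j^*$. Let $i'$ be the next level at which the candidate is replaced, with the convention $r_{i'}=0$ if there is none. We claim that
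\begin{equation}\label{next}
\E\big[r_{i'}^2\mid\text{history}\big]\le\tfrac98D_i^2+\tfrac18r_i^2.
\end{equation}
Let $l$ be the least integer larger than $i$ with $r_l\ge D_i$, where the formula for $r_j$ is also used for $j>K$. Then $r_l^2\le2(r_i^2+D_i^2)$, and $i'<l$ implies $r_{i'}<D_i$. At a level $j\ge l$, a negative vote on the present candidate requires $\|Z-f\|>r_j$. It therefore has conditional probability at most $1/32$.

Suppose that $i'=l+d$ with $d\ge0$, and consider the votes on the present candidate from the start of level $l$. The counter is increased $d+1$ times and then reaches zero, so at least $d+1$ of these votes are negative. Before the $(d+1)$st negative vote, at most $d$ levels have been completed. Each completed level has one more positive than negative vote, and the current level has no surplus of positive votes. So at most $2d$ positive votes have been cast, and at least $d+1$ of the first $3d+1$ votes are negative. A union bound gives
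\[
\P(i'=l+d\mid\text{history})\le\binom{3d+1}{d+1}32^{-d-1}\le8^d\,32^{-d-1}=\frac{4^{-d}}{32}.
\]
Since $r_{l+d}^2=2^dr_l^2$, the left-hand side of \eqref{next} is at most $D_i^2+r_l^2/16$. This proves \eqref{next}.

Let $i_1<i_2<\cdots$ be the levels after $j^*$ at which replacements occur, and set $r_{i_a}=D_{i_a}=0$ if there is no $a$th replacement. A replacement is drawn after the decision to replace, so $\E D_{i_a}^2\le\E r_{i_a}^2/32$. By \eqref{next}, $\E r_{i_{a+1}}^2\le\frac12\E r_{i_a}^2$. The output is either the candidate at the end of level $j^*$ or one of these replacements. Using \eqref{onelevel} and \eqref{next} at level $j^*$, we conclude that
\begin{equation}\label{goodbound}
\E\|\widehat f-f\|^2\le\E D_{j^*}^2+\frac1{32}\sum_{a\ge1}\E r_{i_a}^2\le\E D_{j^*}^2+\frac1{16}\E r_{i_1}^2\le20\,r_{j^*}^2.
\end{equation}

\emph{Comparison with a fixed factor.} Fix $\lambda\ge1$, and let $j$ be the least index in $\{0,\dots,K\}$ with $S(\lambda)\le s_j$. Then $j\ge j_0$, $\lambda_i\le2\lambda$ for $j\le i\le K$, and
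\[
s_j^2\le2S(\lambda)^2+2^{-K}S(1)^2.
\]
Put $\eta=2\lambda\,\OPT+\tau_j$. If $\eta>\tau_K$, then \eqref{onelevel} at level $K$ gives $\E\|\widehat f-f\|^2\lesssim\eta$. Otherwise let $j^*$ be the least index with $j^*\ge j$ and $\tau_{j^*}\ge\eta$. Then \eqref{good} holds and $\tau_{j^*}\le2\eta$, so \eqref{goodbound} gives the same conclusion. Since $1/L_0\le12K/L$, we obtain \eqref{adapt}.

Finally, if $2^K\ge J_n$, then $2^{-K}S(1)^2\le S(\lambda)^2$ for every $\lambda$ by Lemma~\ref{lem:profile}. The last term of \eqref{adapt} is then absorbed by the first.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}, part 2}
We use the constrained-risk argument of Brown and Low \cite{BL}. Let $\Omega=\{0,1\}$, let $V_1$ consist of the constants, and set
\[
\mu(\{0\})=\frac1J,\qquad\sigma^2(0)=\frac1J,\qquad\sigma^2(1)=1.
\]
Then $J_n=J$ and $S(1)\le1$. The choice $\psi=J\mathbf 1_{\{0\}}\in\DD_J$ shows that $S(J)^2\le1/J$.

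Let $\theta=\sqrt{(\log J)/L}$. Write $\E_0$ and $\E_1$ for expectations under $f=0$ and $f=\theta\mathbf 1_{\{1\}}$, and let $\widehat\alpha$ be the constant value of $\widehat f$. The first function has $\OPT=0$, and the second has $\OPT\le\theta^2/J\le1/L$. Using $\lambda=J$ for the first, and $\lambda=1$ together with $\mu(\{1\})\ge\frac12$ for the second, the hypothesis gives
\[
\E_0\widehat\alpha^2\le\frac A{JL},\qquad\E_1(\widehat\alpha-\theta)^2\le\frac{4A}L.
\]
The likelihood ratio $\ell$ of the second experiment with respect to the first is a product of at most $L$ factors. Given the past, each factor has second moment $1$ or $e^{\theta^2}$ under $\E_0$, according to the point evaluated. Hence $\E_0\ell^2\le e^{L\theta^2}=J$, and
\[
|\E_1\widehat\alpha|=|\E_0[\ell\,\widehat\alpha]|\le\sqrt{A/L}.
\]
It follows that $\theta\le|\E_1\widehat\alpha|+|\E_1(\widehat\alpha-\theta)|\le3\sqrt{A/L}$, that is, $A\ge\frac19\log J$.\qed

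\end{document}
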